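# A SHORT PROOF OF MURAMATSU'S OPTIMALITY THEOREM FOR A CLASS OF SECOND-ORDER CONE PROGRAMS WITH MULTIPLE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a second-order cone program in which the leading variable of each cone has a nonnegative cost and is absent from the equality constraints. Muramatsu proved that, under a nondegeneracy condition (Condition A), a feasible basic solution and its dual solution are optimal if none of the associated one-dimensional subproblems decreases the objective. We give a short, self-contained proof under the same hypotheses. The duality gap is split into a function of the nonbasic variables alone and a Cauchy–Schwarz remainder that vanishes to first order. The theorem is read off from this identity, without computing a dictionary coefficient or a derivative.

**Key words:** *second-order cone programming, dictionary, optimality criterion, duality gap*

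**Mathematics Subject Classification:** *90C49, 90C46*

---

## 1 Introduction

In linear programming, the optimality of a basic solution can be read from the objective row of a dictionary. Muramatsu introduced dictionaries for a class of second-order cone programming (SOCP) problems, first with one cone [4] and then with several [5]. The main theorem of [5] supplies a stopping rule: under Condition A (see Section 2), if no subproblem of the dictionary improves the basic solution, then this solution and an explicit dual solution are optimal. Other simplex-type and active-set methods for SOCP have appeared since ([2, 3]), but the only earlier proof of this theorem known to us is the original one.

The aim of this note is to give a simpler proof. The argument in [5] expands the objective and the dual solution in the coefficient matrices of the dictionary. For each of three types of subproblem, it then differentiates a sum of square roots and matches the result with the expansion of the dual solution. We replace all of these calculations by one identity, obtained by adding and subtracting a linear term in the duality gap. The proof needs only the Cauchy–Schwarz inequality, the differentiability of the norm away from the origin, and the vanishing of a gradient at a minimizer.

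The dictionary, the dual solution, the subproblems and the criteria in Corollary 3 are due to Muramatsu [4, 5]. The ideas behind our argument are also classical. Pricing a basis with the gradient of a nonlinear objective underlies Zangwill's convex simplex method [8]. Treating zero and nonzero norms separately is standard for sums of norms (Overton [6]). That blockwise tests suffice when the nonsmooth part of the objective is separable is familiar from coordinate descent (Tseng [7]). Our contribution is a splitting of the gap that makes the calculations of [5] unnecessary. No result of these papers is used in the proof.

The remainder of this section fixes the problem and its basic solutions. Section 2 defines the dual solution, Section 3 states and proves the theorem, and Section 4 closes with some remarks. We keep the notation of [5]. In particular, $\|\cdot\|$ is the Euclidean norm, and an index set used as a subscript selects entries of a vector or columns of a matrix.

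Let $A\in\mathbb R^{m\times n}$, $R^\mu\in\mathbb R^{m\times r_\mu}$ and $d_0^\mu\ge 0$ for $\mu=1,\dots,p$. The problem and its dual are

$$
\langle P\rangle\ \begin{cases}
\text{minimize} & c^Tx+\sum_{\mu=1}^p\big((d^\mu)^Tu^\mu+d_0^\mu u_0^\mu\big)\\
\text{subject to} & Ax+\sum_{\mu=1}^p R^\mu u^\mu=b,\\
& x\ge 0,\quad u_0^\mu\ge\|u^\mu\|\quad(\mu=1,\dots,p),
\end{cases}
$$

$$
\langle D\rangle\ \begin{cases}
\text{maximize} & b^Ty\\
\text{subject to} & s=c-A^Ty,\quad z^\mu=d^\mu-(R^\mu)^Ty\quad(\mu=1,\dots,p),\\
& s\ge 0,\quad \|z^\mu\|\le d_0^\mu\quad(\mu=1,\dots,p).
\end{cases}
$$

Since $d_0^\mu\ge0$, nothing is lost by setting $u_0^\mu=\|u^\mu\|$, and we do so throughout. The variable is then $w=(x,u^1,\dots,u^p)$, the only inequality is $x\ge0$, and the objective is

$$
\theta(w)=c^Tx+\sum_{\mu=1}^p\big((d^\mu)^Tu^\mu+d_0^\mu\|u^\mu\|\big).
$$

If $w$ and $(y,s,z)$ satisfy the equations of $\langle P\rangle$ and $\langle D\rangle$, substituting for $b$ gives the usual formula for the duality gap (cf. [1]):

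$$
\theta(w)-b^Ty=s^Tx+\sum_{\mu=1}^p\big((z^\mu)^Tu^\mu+d_0^\mu\|u^\mu\|\big). \tag{1}
$$

For a feasible pair, the right-hand side is nonnegative by the Cauchy–Schwarz inequality. Hence a feasible pair with zero gap is optimal.

A *dictionary* is specified by index sets $B,B_1,\dots,B_p$ for which $G=(A_B,R^1_{B_1},\dots,R^p_{B_p})$ is square and invertible, together with arbitrary vectors $\tilde u^\mu_{N_\mu}$. Here $N$ and $N_\mu$ are the complements of $B$ and $B_\mu$. The variables in $x_B$ and $u^\mu_{B_\mu}$ are *basic*, and those in $x_N$ and $u^\mu_{N_\mu}$ are *nonbasic*. The equations of $\langle P\rangle$ determine the basic variables as affine functions of the nonbasic ones. The *basic solution* $\tilde w=(\tilde x,\tilde u^1,\dots,\tilde u^p)$ is obtained from $x_N=0$ and $u^\mu_{N_\mu}=\tilde u^\mu_{N_\mu}$, and the dictionary is *feasible* if $\tilde x_B\ge0$. We write

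$$
\bar B=\{\mu \mid \tilde u^\mu\ne0\},\qquad \bar N=\{\mu \mid \tilde u^\mu=0\}.
$$

Any of these index sets may be empty.

## 2 Condition A and the Dual Solution

The theorem has the following hypothesis. Its relation to primal nondegeneracy is discussed in [5, Section 2].

**Condition A:**

1. $\tilde x_B>0$.
2. $B_\mu=\emptyset$ for every $\mu\in\bar N$.

For $\mu\in\bar B$, put $g^\mu=d_0^\mu\,\tilde u^\mu/\|\tilde u^\mu\|$, so that

$$
\|g^\mu\|=d_0^\mu,\qquad (g^\mu)^T\tilde u^\mu=d_0^\mu\|\tilde u^\mu\|. \tag{2}
$$

The *dual solution* $(\hat y,\hat s,\hat z)$ is the solution of the equations of $\langle D\rangle$ that satisfies

$$
\hat s_B=0,\qquad (\hat z^\mu+g^\mu)_{B_\mu}=0\quad(\mu\in\bar B). \tag{3}
$$

Under Condition A it exists and is unique, because (3) is then a linear system for $\hat y$ with matrix $G^T$. It need not satisfy the inequalities of $\langle D\rangle$.

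## 3 Subproblems

Assume Condition A. Starting from $\tilde w$, move one nonbasic variable or one nonbasic block as shown in the table below. Keep the other nonbasic variables fixed, and let the basic variables follow the equations of $\langle P\rangle$. Each move traces a ray $w(t)=\tilde w+th$, $t\ge0$, which we call a *test ray*. The last column assigns a number $\sigma$ to each test ray.

| Subproblem | Move | $\sigma$ |
|---|---|---|
| $\langle S_i\rangle$, $i\in N$ | $x_i=t$ | $\hat s_i$ |
| $\langle Z_j^\mu\rangle$, $\mu\in\bar B$, $j\in N_\mu$ | $u_j^\mu=\tilde u_j^\mu\pm t$ (two rays) | $\pm(\hat z_j^\mu+g_j^\mu)$ |
| $\langle Z_{N_\mu}^\mu\rangle$, $\mu\in\bar N$ | $u^\mu=-t\hat z^\mu$ | $\lVert\hat z^\mu\rVert\,(d_0^\mu-\lVert\hat z^\mu\rVert)$ |

Each subproblem minimizes $\theta$ over the points of its ray or rays that satisfy $x\ge0$. It has a *trivial* optimal solution if $t=0$ is optimal. Up to an additive constant in the objective, these are the one-dimensional subproblems of [5]; see also the remark at the end of this section.

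**Theorem 1** (Muramatsu [5, Theorem 1]) *Let a feasible dictionary for $\langle P\rangle$ satisfy Condition A, and suppose that every subproblem in the table has a trivial optimal solution. Then the dual solution is feasible and optimal for $\langle D\rangle$, and the basic solution is optimal for $\langle P\rangle$.*

Write (1) for the dual solution, and add and subtract $(g^\mu)^Tu^\mu$ for each $\mu\in\bar B$. For every $w$ satisfying the equations of $\langle P\rangle$, we get

$$
\theta(w)-b^T\hat y=L(w)+E(w), \tag{4}
$$

where

$$
\begin{aligned}
L(w)&=\hat s^Tx+\sum_{\mu\in\bar B}(\hat z^\mu+g^\mu)^Tu^\mu+\sum_{\mu\in\bar N}\big((\hat z^\mu)^Tu^\mu+d_0^\mu\|u^\mu\|\big),\\
E(w)&=\sum_{\mu\in\bar B}\big(d_0^\mu\|u^\mu\|-(g^\mu)^Tu^\mu\big).
\end{aligned}
$$

**Lemma 2** *Under Condition A, every test ray satisfies*

$$
\theta(w(t))-\theta(\tilde w)=\sigma t+E(w(t))\qquad(t\ge0).
$$

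*Moreover, $E\ge0$ everywhere, $E(\tilde w)=0$, and $E(w(t))=o(t)$ as $t\downarrow0$.*

*Proof.* By (2) and the Cauchy–Schwarz inequality, $E\ge0$ on the whole space and $E(\tilde w)=0$. Also, $E$ is differentiable at $\tilde w$, since $\tilde u^\mu\ne0$ for $\mu\in\bar B$. Its gradient at this minimizer is zero, so $E(w(t))=o(t)$.

By (3) and part 2 of Condition A, no basic variable occurs in $L$. Along a test ray, therefore, only the term of the moved variable or block changes. Substituting the move into that term shows that it changes by exactly $\sigma t$. Now apply (4). $\square$

*Proof of Theorem 1.* Since $\tilde x_B>0$, every test ray is feasible for small $t>0$. For such $t$, the hypothesis and Lemma 2 give $0\le\sigma t+o(t)$. Thus every $\sigma$ in the table is nonnegative. Together with (3), this says that

$$
\hat s\ge0,\qquad \hat z^\mu+g^\mu=0\quad(\mu\in\bar B),\qquad \|\hat z^\mu\|\le d_0^\mu\quad(\mu\in\bar N). \tag{5}
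$$

(If $\hat z^\mu=0$, the last inequality holds because $d_0^\mu\ge0$.) As $\|g^\mu\|=d_0^\mu$, the dual solution is feasible.

All three parts of $L(\tilde w)$ vanish: the first because $\hat s_B=0$ and $\tilde x_N=0$, the second by (5), and the third because $\tilde u^\mu=0$ for $\mu\in\bar N$. Since $E(\tilde w)=0$ as well, the gap (4) is zero at $\tilde w$, and both solutions are optimal. $\square$

The criteria of [5] for the individual subproblems (Lemmas 3(1), 4 and 5 there) follow from the same identity.

**Corollary 3** *Under Condition A, the subproblems $\langle S_i\rangle$, $\langle Z_j^\mu\rangle$ and $\langle Z^\mu_{N_\mu}\rangle$ have trivial optimal solutions exactly when $\hat s_i\ge0$, $\hat z_j^\mu=-g_j^\mu$ and $\|\hat z^\mu\|\le d_0^\mu$, respectively.*

*Proof.* Each condition says that $\sigma\ge0$ on every ray of the subproblem. Necessity was shown ray by ray in the preceding proof. Sufficiency follows from Lemma 2, because $E\ge0$. $\square$

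**Remark.** In two places the definitions in [5, Section 3] appear to be misprinted, and we have followed the versions used in the proofs there.

First, $\langle Z_j^\mu\rangle$ is introduced for $j\in B_\mu$, whereas Theorem 1 and Lemma 4 of [5] have $j\in N_\mu$.

Second, the displayed objective of $\langle Z^\mu_{N_\mu}\rangle$, whose parameter $\lambda$ is our $t$, contains $-\lambda\hat z_{N_\mu}^T\hat z_{N_\mu}$. The proof of Lemma 5 of [5] uses $-\lambda\tilde z_{N_\mu}^T\hat z_{N_\mu}$, where $\tilde z_{N_\mu}$ is the coefficient vector in the objective row of the dictionary. The latter term is the one obtained by restricting $\theta$ to the ray, and the former would make the theorem false. For example, minimize $2u_0^1+3u_1^2$ subject to $u_1^1+u_1^2=1$ over two cones with $r_1=r_2=1$, taking $u_1^1$ basic and $\tilde u_1^2=0$. The only subproblem would minimize $-\lambda+2(1+\lambda)$ over $\lambda\ge0$ and would have a trivial optimal solution, although $\hat z^2_1=1>0=d_0^2$.

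## 4 Concluding Remarks

In (4), the function $L$ plays the role of the objective row in linear programming. It contains only nonbasic variables, and each subproblem tests one of its terms. The basic variables, which couple the cones to one another, occur only in $E$ and have no first-order effect. This is why we never need to know how they move, and why several cones are no harder than one. For $p=0$ we have $E=0$, and the argument is the textbook one for the simplex method.

The proof also shows what Condition A is for. Its first part permits a short step along every test ray. Its second part keeps the basic variables out of the norms that are not differentiable at $\tilde w$.

This note concerns only the stopping rule. It does not address the questions raised in [5] about global convergence of a pivoting algorithm or about pivoting for general SOCP.
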